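# Universality of generalized Glauber dynamics with one hidden spin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Glauber dynamics (GGD) gives memory to a finite system of discrete variables without changing its steady state. Its memory is linear, its noise is Gaussian, and a single two-time kernel specifies both. We prove that one hidden binary variable makes this model universal, for any positive steady state. Take any stationary Markov environment in which the observed transitions have bounded rates and obey detailed balance. The observed process, symmetrized under time reversal, is then a limit of GGDs with one hidden spin, jump by jump. Further hidden spins add nothing to the possible limits, and with none the statement is false. At finite time resolution, a stationary, stochastically continuous process with the given steady state is such a limit if and only if it is reversible. Exact waiting times, in contrast, obey an inequality that no number of hidden spins can break. We give no bound on the size of the bath.

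## I. Introduction

Maximum entropy models describe the steady states of neural populations and animal groups [1, 2], but a steady state leaves the dynamics undetermined. Maximum caliber [3] and generalized linear models [4] supply a dynamics by fitting time-lagged statistics or transition rates. Chen et al. [5] introduced GGD to separate the two tasks. They couple the observed variables to a bath of harmonic oscillators, following Zwanzig [6]. The bath leaves the steady state intact, and its memory kernel can be fitted afterwards.

This strategy depends on how much a kernel can express. Chen et al. reproduce the long waiting times of social mice, but also report several limits. Their exponential kernel cannot make a mouse keep its direction with probability above one half. They note that refractory periods and memory resets are out of reach, and that GGD offers no systematic route to models of increasing complexity. They suggest a complete basis of kernels as a remedy. Kanazawa and Dechant [7] have since extended the framework to non-Gaussian baths, and leave open how broad the resulting class is.

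A complete basis gives every two-time kernel, as do the known embeddings of linear baths [8]. A general process, however, has independent correlations of every order. Richer behavior has been obtained from oscillators by driving a nonlinear element with time-dependent controls [9, 10], or by training a readout [11]. Static simulation schemes assume that couplings can be placed individually [12, 13]. A GGD has none of these resources. It is autonomous and in equilibrium, and each spin sees the bath through one linear field.

We show that a harmonic bath and a single hidden spin can nevertheless replace an arbitrary environment, provided that the observed transitions have bounded rates and obey detailed balance, and up to symmetrization in time. We deduce which processes this model can approximate at finite time resolution. We then prove two inequalities. One shows that the hidden spin is needed to match trajectories jump by jump. The other shows that exact refractory periods remain impossible.

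## II. Results

### A. Spins, baths and environments

The observed configuration $\sigma$ consists of $N$ variables with $q\ge2$ states each, written as a vector of indicators in $\mathbb R^{Nq}$. A move changes one variable. We assume that allowed moves can be undone and connect all configurations. We fix a steady state $\pi(\sigma)\propto e^{-E(\sigma)}>0$.

A *GGD with $k$ hidden spins* acts on $x=(\sigma,s)$, where $s\in\{\pm1\}^k$. It has an energy $E(x)$ whose Boltzmann law has marginal $\pi$. A move $x\to x+\delta$ of variable $i$ has rate $\mu_i/(1+e^{\Delta\mathcal H})$, with

$$
\Delta\mathcal H=E(x+\delta)-E(x)+\tfrac12\delta^{\top}\Gamma(0)\delta-\delta^{\top}\Big[\xi(t)-\int_0^{t-}\Gamma(t-t')\,dx(t')\Big].\tag{1}
$$

Here $\Gamma(t)$ is a symmetric matrix, continuous in $t$. The noise $\xi$ is centered Gaussian with covariance $\Gamma(t-t')$. The initial state is Boltzmann distributed and independent of $\xi$. This is the model of [5], with $k$ of its variables unobserved. We write $\mathcal G_k$ for the set of resulting laws of $\sigma(\cdot)$.

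We compare it with a much larger class. An *environment model* is a stationary Markov process $(\sigma,y)$, with $y$ in a Polish space and $\sigma$ distributed as $\pi$. Its generator in $L^2$ is $L_{\rm env}+L_{\rm flip}$, where:

- $L_{\rm env}$ generates a strongly continuous Markov semigroup that preserves the joint steady state and changes only $y$. It may depend on $\sigma$, and need not be reversible.
- $L_{\rm flip}$ makes allowed moves of $\sigma$ at fixed $y$. Its rates are bounded, may depend on $y$, and obey detailed balance.

We write $\mathcal E$ for the set of resulting laws of $\sigma(\cdot)$. The class allows anharmonic baths, hidden networks of any size and fluctuating barriers.

We use two notions of convergence. Laws converge *at finite resolution* if the joint distribution at any finite set of times converges. They converge *jump by jump* if, on every bounded interval, the number of jumps, their times and the visited states converge jointly in distribution. The second notion is Skorokhod convergence, and a bar denotes closure in this sense. A law $P$ is *reversible* if it equals its time reversal $P^{\rm rev}$.

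### B. One hidden spin replaces the environment

**Theorem 1.** *For every $P\in\mathcal E$ there are GGDs with one hidden spin and finitely many damped oscillators whose observed laws converge jump by jump to $\frac12(P+P^{\rm rev})$. Conditioned on an event concerning the initial state of the oscillators, of probability tending to $1/2$, they converge to $P$. Moreover,*

$$
\overline{\mathcal G}_1=\overline{\mathcal G}_2=\dots=\{P\in\overline{\mathcal E}:P=P^{\rm rev}\}.
$$

The steady state is exactly $\pi$ along the sequence. The hidden spin has conditional law $p(s|\sigma)\propto e^{s(h_0+J\cdot\sigma)}$, with $J$ arbitrarily small. The structure of the environment is encoded in the kernel.

### C. Range of possible dynamics at finite resolution

Sampled data do not reveal very short visits. Once these are ignored, reversibility is the only constraint left.

**Theorem 2.** *Let $P$ be the law of a stationary process that is continuous in probability and has one-time marginal $\pi$. Then $P$ is a limit of laws in $\mathcal G_1$ at finite resolution if and only if it is reversible.*

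No Markov or mixing assumption is made on $P$. In sampled trajectories, the model can therefore approximate refractory periods, memory resets and power-law waiting times, whenever the target is reversible. It can also approximate an animal that circles a ring of boxes forever, in a direction chosen by a fair coin.

### D. What cannot be generated

Let $R_\sigma(t)$ be the probability of no jump during $[0,t]$, given $\sigma(0)=\sigma$. When $\sigma$ is entered at a positive rate, let $\tau_\sigma$ be the duration of a typical visit to it.

**Theorem 3.** *(i) Every law in $\overline{\mathcal G}_0$ satisfies*

$$
R_\sigma(nt)\ge\big(2R_\sigma(t)-1\big)^n\qquad\text{for all integers }n\ge1,\text{ if }R_\sigma(t)\ge\tfrac12 .\tag{2}
$$

*Some laws in $\overline{\mathcal G}_1$ violate this inequality, so $\overline{\mathcal G}_0\ne\overline{\mathcal G}_1$.*

*(ii) For every law in $\mathcal E$ or in any $\mathcal G_k$, every $\sigma$ entered at a positive rate, and every real $\omega$,*

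$$
\big|\mathbb E\,e^{i\omega\tau_\sigma}\big|^2\le\mathbb E\cos(\omega\tau_\sigma).\tag{3}
$$

*In particular, $\mathbb P(\tau_\sigma<t)>0$ for every $t>0$.*

Part (i) says that a Gaussian bath alone cannot both keep a system quiet and force it to jump by a deadline. Part (ii) proves a form of the remark on refractory periods in [5], and extends it to any number of hidden spins. For fully reversible Markov chains, the stronger fact that waiting times are mixtures of exponentials is known [14]. Inequality (3) also covers oscillating and driven environments.

### E. How the bath is programmed

The proof of Theorem 1 has four steps, given in SI Sections 2–5.

1. A rapidly flipping hidden spin acts as a weak nonlinearity. It couples any three oscillators with frequencies $a$, $b$ and $a+b$.
2. Auxiliary oscillators convert this one collective interaction into any prescribed resonant, time-symmetric Hamiltonian. We adapt the perturbation gadgets of [12], with arithmetic relations between frequencies in place of wiring.
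3. These Hamiltonians, applied at random times, make the oscillator energies follow a prescribed Markov chain. A conserved relative phase selects the direction of time.
4. Strongly coupled oscillators, which we call *doors*, permit an observed move only when their energies are high. The Markov chain decides when this happens.

Theorem 2 follows by building directed transitions out of short bursts of balanced flips (SI Section 6).

## III. Discussion

The Gaussian form of GGD is a real restriction, by Eq. (2), and a single unobserved binary variable removes it. The proposal in [5] to use a complete basis of kernels thus leads to a complete family of reversible models at finite resolution, once one hidden spin is added. Damped cosines suffice as the basis. This is possible because the hidden spin turns relations among many frequencies of the kernel into correlations among many times.

These results concern expressive power. The construction uses many oscillators and widely separated time scales, and it is not a fitting procedure. We do not know how many oscillators a given accuracy requires. We also have not determined whether the hidden spin can be dropped from Theorem 2 for generic $\pi$, since Eq. (2) constrains only the exact sequence of jumps.

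## IV. Materials and Methods

### Finite baths

Take complex coordinates $Z_k$, real vectors $b_k$, and total energy $\mathcal H=E(x)+\sum_k|Z_k-b_k\cdot x|^2$. Moves occur at fixed $Z$, with rate $\mu_i/(1+e^{\Delta\mathcal H})$. Between moves, each $z=Z_k-b_k\cdot x$ rotates at frequency $\tilde\omega_k$ and is damped by the generator $\kappa_kD$, where

$$
D=\partial_z\partial_{\bar z}-\tfrac12(z\partial_z+\bar z\partial_{\bar z}).
$$

Solving these linear equations gives Eq. (1), with

$$
\Gamma(t)=2\sum_kb_kb_k^{\top}e^{-\kappa_k|t|/2}\cos\tilde\omega_kt .\tag{4}
$$

This is an environment model with $y=(s,Z)$. Reversing time amounts to conjugating $Z$, so the observed law is reversible.

### Reduction to finite environments

If the observed moves have uniformly bounded rates, their times are contained in a Poisson process of fixed rate. The laws are then tight, and convergence at finite resolution implies convergence jump by jump.

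**Lemma 1.** *Every law in $\mathcal E$ or $\mathcal G_k$ is a jump-by-jump limit of environment models with finitely many states and uniformly bounded flip rates. Every law in $\mathcal G_k$ is reversible.*

*Proof.* By Bochner's theorem, every admissible $\Gamma$ is a pointwise limit of kernels (4). Given the Poisson times of the attempted moves, the probability of each sequence of outcomes is continuous in finitely many values of $\Gamma$. Hence every GGD is a limit of GGDs with finite baths, and is reversible.

In an environment model, replace $L_{\rm env}$ by the bounded generator $(e^{\epsilon L_{\rm env}}-1)/\epsilon$. The full semigroup converges strongly as $\epsilon\to0$, by the Trotter–Kato theorem [15]. Next replace the resulting bounded generator $L$ by $\Pi L\Pi$, where $\Pi$ conditions on $\sigma$ and on a finite partition of the $y$ space. This gives a finite environment model. Its semigroup converges strongly along a generating sequence of partitions. Multi-time correlations converge at both steps, and the bound on the flip rates is preserved. ∎

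### A criterion for convergence

We use the method of perturbed test functions [15] in the following form.

**Lemma 2.** *Let $G$ be a Markov generator on a finite set. Consider stationary Markov processes with generators $\mathcal L_n$, and observables $y_n$ with values in that set whose laws converge. Suppose that for every $f$ there are functions $F_n$, obeying Dynkin's formula, with*

$$
\mathbb E|F_n-f(y_n)|+\mathbb E|\mathcal L_nF_n-(Gf)(y_n)|\to0 .
$$

*Then $y_n$ converges at finite resolution to the chain with generator $G$.*

*Proof.* Fix an event $\mathcal B$ determined by time $t_0$, and set $p_y(t)=\mathbb P(\mathcal B,\,y_n(t)=y)$. Dynkin's formula and stationarity give $p(t)=p(t_0)+\int_{t_0}^tp(t')G\,dt'+o(1)$, uniformly in $\mathcal B$ and on bounded intervals. Gronwall's inequality gives $p(t)=p(t_0)e^{(t-t_0)G}+o(1)$. Now induct on the number of observation times. ∎

### Results quoted from the literature

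- Every measure-preserving map of a square is a limit in measure of smooth area-preserving diffeomorphisms of the square [16]. By rescaling, the same holds for a rectangle.
- A centered Gaussian measure satisfies $\mathbb P(\mathcal K\cap\mathcal K')\ge\mathbb P(\mathcal K)\mathbb P(\mathcal K')$ for closed convex sets symmetric about the origin [17].
- A standard logistic variable has the law of a standard Gaussian multiplied by an independent positive scale [18].

# Supplementary information

## 1. Realizable generators

Fix a coupling $B>0$ and an attempt rate $\mu$ for the observed variables. They remain fixed until Section 5. Assign one oscillator, its *door*, to each of the $Nq$ coordinates of $\sigma$. The doors have rationally independent frequencies, and they are the only oscillators coupled to $\sigma$. We use the coordinates $z=Z-B\sigma$, where the shift acts on the doors.

A *mode set* $\mathcal M$ is a finite set of distinct positive frequencies that includes those of the doors. Write $z_a$ for the mode of frequency $a$, and put $z_{-a}=\bar z_a$. Let $\gamma\propto e^{-|z|^2}$, and let $\|\cdot\|$ be the norm of $L^1(\pi\otimes\gamma)$.

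Let $U_tz=(e^{-iat}z_a)_a$. A function $Q$ has *weight* $\nu$ if $Q\circ U_t=e^{-i\nu t}Q$. It is *resonant* if it has weight zero, and *even* if it is invariant under $z\to\bar z$. Let $\mathcal A$ be the space of smooth resonant functions of $(\sigma,z)$ whose derivatives all have polynomial growth. Define

$$
X_HF=\{H,F\}=\sum_{a\in\mathcal M}ia\,(\partial_{z_a}H\,\partial_{\bar z_a}F-\partial_{\bar z_a}H\,\partial_{z_a}F).
$$

Then $X_{|z|^2}$ generates $U_t$. The flow of a real resonant $H$ preserves $|z|^2$ and volume, and hence preserves $\gamma$.

The observed moves, averaged over fast rotation, have generator

$$
Vf(\sigma,z)=\mu\sum_\delta\mathbb E_\vartheta\,\frac{f(\sigma+\delta,z-Be^{i\vartheta}\delta)-f(\sigma,z)}{1+\exp\big(\Delta E+|z-Be^{i\vartheta}\delta|^2-|z|^2\big)} .
$$

Here each door has an independent uniform phase $\vartheta$. The operator $V$ is bounded in $L^1$ and symmetric in $L^2$. It preserves the property of not depending on the door phases.

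**Definition.** Let $L$ map a space of resonant $L^2$ functions into $L^2$. We call $L$ *realizable* if the following holds for every $\eta>0$ and every finite family of functions $f$ in its domain. There is a GGD in $\mathcal G_1$, with the given $B$ and $\mu$, a finite bath containing the coordinates $z$, and generator $\mathcal L$, such that:

- the stationary density of $(\sigma,z)$ relative to $\pi\otimes\gamma$ is within $\eta$ of $1$ in $L^2$;
- for each $f$ there is a smooth $F$, with derivatives of polynomial growth, such that $\mathbb E|F-f|+\mathbb E|\mathcal LF-Lf|<\eta$.

The elements of $\mathcal M$ are labels. The physical frequencies will be approximately a large common multiple of them.

We repeatedly use the following principle.

**(∗)** *Suppose that for every $\eta>0$ and every finite family $f$ there are a realizable $L'$, possibly on more modes, and functions $f'$ with $\|f'-f\|+\|L'f'-Lf\|<\eta$. Then $L$ is realizable.*

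Indeed, a GGD that realizes $L'$ to accuracy $\eta'$ satisfies $\mathbb E|u|\le\|u\|+\eta'\|u\|_{L^2}$ for each of the two error terms $u$. We may choose $\eta'$ last.

We call a real $H\in\mathcal A$ *realizable* if $V+X_H+\sum_a\kappa_aD_a$ is realizable on $\mathcal A$ for all dampings $\kappa_a\ge0$. By (∗), this property is preserved when the coefficients of a polynomial $H$ converge.

## 2. The hidden spin generates three-wave mixing

For couplings $g_a>0$, let $C_g$ be the resonant part of $\big(\sum_ag_a(z_a+\bar z_a)\big)^3$. It has one term for each *triad* $a,b,a+b\in\mathcal M$. That term is a fixed positive multiple of $g_ag_bg_{a+b}\operatorname{Re}(z_az_b\bar z_{a+b})$.

**Lemma 3.** *For any linear function $J(\sigma)$ and real constants $\Delta_a$, the Hamiltonian $C_g+\sum_a(\Delta_a+g_a^2J(\sigma))|z_a|^2$ is realizable.*

*Proof.* Put $\bar s=\tanh1$ and $h=J+\sum_ag_a(z_a+\bar z_a)$. Consider the finite bath with steady state

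$$
\pi(\sigma)\,p(s|\sigma)\,\gamma\big(z-\epsilon(s-\bar s)g\big),\qquad p(s|\sigma)\propto e^{s(1-2\bar s\epsilon^2|g|^2+\epsilon J)} .
$$

The density of $(\sigma,z)$ tends to $1$ in $L^2$ as $\epsilon\to0$. Given $(\sigma,z)$, the hidden spin has mean $\tanh(1+\epsilon h)$.

The generator is $\mu_0(\Pi-1)+L'$, where $\Pi$ averages over $s$ given $(\sigma,z)$ and $\mu_0$ is the hidden attempt rate. If $F$ does not depend on $s$, the generator maps $F+\mu_0^{-1}(1-\Pi)L'F$ to $\Pi L'F+O(1/\mu_0)$. We choose $\mu_0$ last, so we may work with $\Pi L'$.

Let $k_2$ and $k_3<0$ be the quadratic and cubic Taylor coefficients of $\log\cosh$ at $1$. Choose physical frequencies

$$
\tilde\omega_a=a\,\epsilon^{-3}(1+2k_2\epsilon^2g_a^2+\epsilon^3\Delta_a).
$$

The averaged rotation is $\dot z_a=-i\tilde\omega_a[z_a-\epsilon g_a(\tanh(1+\epsilon h)-\bar s)]$. Expanding gives

$$
\Pi L'=\epsilon^{-3}X_{|z|^2}+\epsilon^{-1}X_{H_2}+X_{H_3}+V_0+\sum_a\kappa_aD_a+O(\epsilon),
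$$

$$
H_2=k_2\Big(J^2+2\sum_ag_a^2|z_a|^2-h^2\Big),\qquad H_3=\sum_a\Delta_a|z_a|^2-k_3h^3 .
$$

Here $V_0$ is $V$ with $\vartheta=0$. On each test function, the remainder is at most $\epsilon$ times a polynomial.

The frequencies are distinct, so $H_2$ has no resonant part. There is therefore a polynomial $S$ with $X_{|z|^2}S=-H_2$. Given $f\in\mathcal A$, put $u=(X_{H_3}+V_0+\sum\kappa_aD_a)f$ and

$$
F=f+\epsilon^2\{S,f\}+\epsilon^3\int_0^T(1-t/T)\,u\circ U_t\,dt .
$$

The Jacobi identity cancels the terms of order $\epsilon^{-1}$, leaving

$$
\Pi L'F=\frac1T\int_0^Tu\circ U_t\,dt+O(\epsilon).
$$

As $T\to\infty$, this average replaces $V_0$ by $V$ and $H_3$ by its resonant part. Up to a function of $\sigma$, that part is

$$
\sum_a\Delta_a|z_a|^2+|k_3|\Big(C_g+6J\sum_ag_a^2|z_a|^2\Big).
$$

Rescaling $g$ and $J$ completes the proof. ∎

## 3. Three-wave mixing generates all even resonant Hamiltonians

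A frequency $\Omega$ is *fresh* if it lies outside the rational span of the frequencies in use, and is large enough that all frequencies introduced with it are positive. For a polynomial $Q$ of weight $\nu\ne0$, set

$$
[Q]=|Q|^2-\{Q,\bar Q\}/(i\nu).
$$

**Lemma 4.** *Let $H$ and $Q$ be defined on $\mathcal M$, and let $\Delta(\sigma)$ be real and nowhere zero.*

*(i) Suppose $|\nu|\notin\mathcal M$. If $H+\Lambda^2\Delta|z_\nu|^2+2\Lambda\operatorname{Re}(Q\bar z_\nu)$ is realizable for all $\Lambda>0$, then so is $H-[Q]/\Delta$.*

*(ii) Suppose $\Omega$ is fresh. If $H+\Lambda^2\Delta|z_{\Omega+\nu}|^2+2\Lambda\operatorname{Re}(z_\Omega Q\bar z_{\Omega+\nu})$ is realizable for all $\Lambda>0$, then so is $H-\frac{\nu}{\Omega+\nu}[Q]/\Delta$.*

*Proof.* (i) Put $W=Q\bar z_\nu$, $X_0=X_{\Delta|z_\nu|^2}$ and $S=(\bar W-W)/(i\nu\Delta)$. Then $X_0S=-(W+\bar W)$. Let $f\in\mathcal A$ be independent of the phase of $z_\nu$, and take

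$$
f'=f+\Lambda^{-1}X_Sf+\Lambda^{-2}f_2 .
$$

When the generator acts on $f'$, the terms of order $\Lambda^2$ and $\Lambda$ vanish. Since $X_0$ rotates $z_\nu$, we can choose $f_2\in\mathcal A$ so that $X_0f_2+X_{W+\bar W}X_Sf$ equals its average over that rotation. This average is $[X_W,X_{\bar W}]f/(i\nu\Delta)$. The effective addition to $H$ is thus

$$
\frac{\{W,\bar W\}}{i\nu\Delta}=-\frac{[Q]}{\Delta}+(|z_\nu|^2-1)G,\qquad G=\frac{\{Q,\bar Q\}}{i\nu\Delta}.
$$

Now let $f$ be independent of $z_\nu$. Give that mode a large damping $\kappa$, and apply the preceding step to $f+\kappa^{-1}(|z_\nu|^2-1)X_Gf$. Because $D(|z|^2-1)=-(|z|^2-1)$, the term in $G$ cancels up to $O(1/\kappa)$. Apply (∗).

(ii) Apply (i) to $z_\Omega Q$. The function $[z_\Omega Q]$ is affine in $|z_\Omega|^2$, and equals $\frac{\nu}{\Omega+\nu}[Q]$ when $|z_\Omega|^2=1$. Remove $z_\Omega$ by the same damping argument. ∎

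We call an expression $\Delta_a(\sigma)|z_a|^2$ a *detuning*.

**Lemma 5.** *The sum of $C_g$ and arbitrary detunings is realizable.*

*Proof.* Choose a linear $J$ that takes distinct values on all configurations. For any finite list $a_j\in\mathcal M$, add modes $\Omega_j$ and $\Omega_j+a_j$, with each $\Omega_j$ fresh. The only new triads are $(\Omega_j,a_j,\Omega_j+a_j)$.

Apply Lemma 3 with $\lambda J$ in place of $J$. Take $g_{\Omega_j+a_j}\propto\lambda^{-1/2}$ and $g_{\Omega_j}\propto\lambda^{1/2}$, and let $\lambda\to0$. The new triads keep arbitrary positive coefficients. Dependence on $\sigma$ survives only in the detunings of the modes $\Omega_j+a_j$. These are arbitrary positive multiples of $\alpha_j+J(\sigma)$, with $\alpha_j$ any real number.

Since $[z_a]=|z_a|^2-1$, Lemma 4(ii) lets us add to $C_g$ any positive combination of the functions $-|z_a|^2/(\alpha+J)$. Let $\alpha$ approach $-J(\sigma_0)$ from either side and rescale. This gives $\pm1_{\sigma=\sigma_0}|z_a|^2$, and hence all detunings. ∎

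**Proposition 6.** *On any mode set, every real even $H\in\mathcal A$ is realizable.*

*Proof.* Hermite truncations of $H$ are real, even and resonant, and their gradients converge in $L^2$. By (∗), it suffices to treat polynomials.

Such a polynomial is a sum of *terms* $\alpha(\sigma)\operatorname{Re}M$, where $M$ is a resonant monomial. By continuity we may assume that $\alpha$ is nowhere zero. Terms of degree zero have no effect, there are none of degree one, and those of degree two are detunings. We allow arbitrary detunings throughout. We call $|z_az_b|^2$ a *Kerr term*.

**Trading rules.** To *trade* a term means to reduce the realizability of $H$ to that of Hamiltonians in which the term is replaced by others. Lemma 4 gives four trades for a term of degree $d$. Frequencies in the table may have either sign, and $\Omega$ is fresh.

| Rule | Term | Choice of $Q$ | New links | Other new terms |
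|---|---|---|---|---|
| (a) | $z_az_bM$ | $tz_az_b+t^{-1}\bar M$, in (i) | $z_az_b\bar z_{a+b}$, $\ z_{a+b}M$ | $\lvert z_az_b\rvert^2$; degree $d-2$ |
| (b) | $\lvert z_az_b\rvert^2$ | $z_az_b$, in (i) | $z_az_b\bar z_{a+b}$ | none |
| (c) | $\bar z_aM$ | $tz_a+t^{-1}M$, in (ii) | $z_\Omega z_a\bar z_{\Omega+a}$, $\ z_\Omega M\bar z_{\Omega+a}$ | degree $d-2$ |
| (d) | $\lvert z_az_b\rvert^2$, $a,b>0$ | $z_az_b$, in (ii) | $z_\Omega z_az_b\bar z_{\Omega+a+b}$ | none |

Rules (a) and (b) require $|a+b|$ to be nonzero and not yet in use. The *links* are the coupling terms of Lemma 4. They are needed only with positive constant coefficients.

To verify (a), expand

$$
[Q]=t^2[z_az_b]+2\operatorname{Re}(z_az_bM)-2\operatorname{Re}\frac{\{z_az_b,M\}}{i(a+b)}+t^{-2}[\bar M].
$$

Choose $\Delta=-2/\alpha$, so that the second summand produces the desired term. The first is a Kerr term plus detunings. The third is a real combination of terms of degree $d-2$. We cancel these two by adding counterterms to $H$. The last summand vanishes as $t\to\infty$. Rule (c) follows from the same expansion with $z_a$ in place of $z_az_b$. Rules (b) and (d) hold because $[z_az_b]-|z_az_b|^2$ consists of detunings.

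**Reduction to cubic and Kerr terms.** A term of degree $d\ge4$ that is not a Kerr term can be written as $\bar z_az_bz_cM$, with

$$
b\ne a,\qquad b+c\notin\{0,a\}.
$$

For $d\ge5$, choose three factors whose signed frequencies $-a,b,c$ have the same sign. For $d=4$, any choice works. No two factors are conjugate, since otherwise the term would be a Kerr term, and no three frequencies sum to zero.

Apply (c). In the link of degree $d+1$, apply (a) to the pair $z_\Omega z_b$. In the resulting link of degree $d$, apply (a) to $z_{\Omega+b}z_c$. The displayed conditions ensure that $\Omega+b$ and $\Omega+b+c$ are unused. What remains consists of Kerr terms and terms of degree less than $d$. After finitely many repetitions, only cubic and Kerr terms are left.

**Removal of Kerr terms.** For $|z_az_b|^2$ with $a,b>0$, apply (d), then (a) to $z_\Omega z_a$, then (b) to $|z_\Omega\bar z_a|^2$. The four new frequencies $\Omega$, $\Omega+a+b$ and $\Omega\pm a$ are distinct. Only cubic terms now remain.

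**Isolation of the triads.** Consider a cubic term $\bar z_a\bar z_bz_c$, with $a,b>0$ and $c=a+b$. Apply (c), then (a) to $z_\Omega z_c$, then (b) to $|z_\Omega\bar z_c|^2$. This introduces the cluster of frequencies $\Omega+\{-c,0,a,c\}$. It replaces the term by four links, on the triads

$$
(\Omega,a,\Omega+a),\quad(\Omega+a,b,\Omega+c),\quad(\Omega,c,\Omega+c),\quad(\Omega-c,c,\Omega).\tag{S1}
$$

Do this for every cubic term, with a fresh $\Omega$ each time. Then do it a second time, for every triad just produced. In the second round, take $a$ and $c$ to be the two members of the first-round cluster. Then $a+c$ and $2c$ are not in use, since they contain twice that cluster's fresh frequency.

Call a mode *old* if it existed before the second round. By freshness, a triad containing a new mode consists of two modes of one new cluster and one old mode. The differences within a new cluster are $a$, $b$, $c$, $a+c$ and $2c$, and the last two are not in use. Hence the triads involving new modes are exactly those in (S1).

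Give every old mode the coupling $g=\lambda$. Prescribing the four positive link coefficients in a cluster amounts to prescribing the products

$$
g_\Omega g_{\Omega+a},\qquad g_{\Omega+a}g_{\Omega+c},\qquad g_\Omega g_{\Omega+c},\qquad g_{\Omega-c}g_\Omega .
$$

The first three determine three positive couplings, and the last determines the fourth. All remaining terms of $C_g$ involve three old modes, and are $O(\lambda^3)$. Apply Lemma 5 and let $\lambda\to0$. ∎

## 4. Hamiltonians generate jumps

### A. Flows applied at Poisson times

Let $F\in\mathcal A$ be real, even, and compactly supported in the modes on which it depends. Let $\Phi_t$ be its flow, and let $r>0$. We call the operator

$$
Yf=r\int_0^\infty e^{-t}(f\circ\Phi_t-f)\,dt
$$

a *kick*. It is bounded in $L^1$ and in $L^2$.

**Lemma 7.** *For finitely many kicks, $V+\sum_jY_j+X_H+\sum_a\kappa_aD_a$ is realizable on $\mathcal A$. This holds on any mode set containing their modes, for all real even $H\in\mathcal A$ and all $\kappa_a\ge0$.*

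*Proof.* We induct on the number of kicks, starting from Proposition 6. Let $L$ be the operator without the last kick $Y$. Add a mode $v$, and put $I=|v|^2$. On functions of $I$ we have $D_v=e^I\partial_I\,Ie^{-I}\partial_I$.

Choose a smooth $\psi(I)\ge0$ of mean one, supported in $[R,R+\eta]$. Solve $D_vu=1-\psi$ by

$$
u(0)=0,\qquad u'(I)=\frac{e^I}{I}\int_0^I(1-\psi(t))e^{-t}\,dt .
$$

Then $u'=(e^I-1)/I$ below $R$, and $u'=-1/I$ above $R+\eta$. In between, $|u'|\le e^{R+\eta}/R$. Put $\phi=u/u(R)\in\mathcal A$. Since $u(R)\sim e^R/R$, we have $\phi=1+O(\eta)$ on the support of $\psi$. Dominated convergence gives $\|\phi\|\to0$ as $R\to\infty$, uniformly for $\eta\le1$.

By induction, $L'=L+r\,u(R)D_v+rX_{\psi F}$ is realizable. On functions independent of the phase of $v$, we have $X_{\psi F}=\psi X_F$. Given $f$ independent of $v$, set

$$
\tilde f=\int_0^Te^{-t}f\circ\Phi_t\,dt,\qquad f'=f+\phi\,(\tilde f-f).
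$$

Using $X_F\tilde f=\tilde f-f+e^{-T}f\circ\Phi_T$, we obtain

$$
L'f'=Lf+r(\tilde f-f)+re^{-T}\psi\,f\circ\Phi_T+\phi\,L(\tilde f-f)-r\psi(1-\phi)X_F(\tilde f-f).
$$

Choose $T$ large, then $R$ large, then $\eta$ small. The second term approaches $Yf$. The last three terms and $f'-f$ become small in $L^1$. Apply (∗). ∎

### B. Jumps of the oscillator energies

Add a *label* mode with a fresh frequency. The doors and the label form the *register*. Let $\omega$ be its vector of frequencies, and write its modes as $\sqrt{\omega_kA_k}\,e^{-i\theta_k}$. The actions $A$ have density $\rho(A)\propto e^{-\omega\cdot A}$ on the positive orthant. Hamilton's equations read $\dot\theta_k=\partial_{A_k}F$ and $\dot A_k=-\partial_{\theta_k}F$.

Add two more modes with frequencies $\Omega_0$ and $2\Omega_0$, where $\Omega_0$ is fresh. Define

$$
\chi=\operatorname{sign}\operatorname{Im}\big(z_{\Omega_0}^2\bar z_{2\Omega_0}\big).
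$$

This variable is resonant and uniform on $\pm1$. It changes sign under conjugation, and it will select the direction of time.

Take finitely many disjoint open dyadic cubes of equal size, with collinear centers and with closures in the open orthant. Let $\Theta$ permute them in one cycle by translations, and fix all other points. We call the operator

$$
Kf=r\,1_{\sigma=\sigma_0}\,\rho^{-1}\,(f\circ\Theta^{\chi}-f)
$$

a *shuffle*.

**Lemma 8.** *For finitely many shuffles, $V+\sum_jK_j$ is realizable on bounded functions of $(\sigma,\chi,A)$.*

*Proof.* **Averaging over reservoirs.** We will use kicks that involve additional *reservoir* modes. Let $L=V+\sum Y_j$, and let $D_{\rm res}$ be the sum of the reservoir damping operators. Suppose that $f\in\mathcal A$ does not depend on the reservoirs. The Hermite expansion gives a resonant polynomial $u$ for which $D_{\rm res}u$ approximates $\mathbb E_{\rm res}Lf-Lf$. Apply $L+\kappa D_{\rm res}$ to $f+u/\kappa$ and let $\kappa\to\infty$. By Lemma 7 and (∗), $V+\sum\mathbb E_{\rm res}Y_j$ is realizable. This operator is bounded in $L^1$, so the conclusion extends to bounded resonant $f$.

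It therefore suffices to approximate each $Kf$ in $L^1$ by sums of averaged kicks.

**Reduction to a plane.** Choose an integer vector $n$ along the line of centers, with $n\cdot\omega>0$. Write $A=A^\perp+\ell n$, where $\omega\cdot A^\perp=0$. Up to a set of arbitrarily small measure, one cube is a finite disjoint union of small cylinders $\{A^\perp\in O,\ \ell\in\mathcal J\}$. The shuffle splits into a corresponding sum. We may thus assume that $\Theta$ cycles through cylinders $O\times\mathcal J_1,\dots,O\times\mathcal J_k$, with intervals as short as we like.

Introduce a reservoir of frequency $n\cdot\omega$, with action $A_w$ and angle $\theta_w$. Replacing $n$ by a multiple ensures that this frequency is unused. Put

$$
\varphi=n\cdot\theta-\theta_w,\qquad C=A_w+\ell .
$$

The angle $\varphi$ is resonant. A Hamiltonian $F(A^\perp,C,\ell,\varphi)$ conserves $A^\perp$ and $C$, and gives $\dot\varphi=\partial_\ell F$ and $\dot\ell=-\partial_\varphi F$.

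**A planar flow.** Let $[\ell_-,\ell_+]$ be the closed convex hull of the intervals, and let $\mathcal Q=[\ell_-,\ell_+]\times[0,2\pi]$. Define a measure-preserving flow $\Psi_t$ on $\mathcal Q$ as follows. When $\ell$ lies in one of the intervals, $\varphi$ increases at unit speed. On reaching $2\pi$ it returns to $0$, and $\ell$ is translated to the next interval. All other points stay fixed.

This flow is a limit in measure of Hamiltonian flows supported in the interior of $\mathcal Q$. We show this by conjugation, in the manner of [19]. The moving part of $\Psi$ is measurably isomorphic to the rigid rotation, with period $2\pi k$, of a disc of the same area. For short intervals that disc fits inside $\mathcal Q$. The isomorphism extends to a measure-preserving bijection of $\mathcal Q$, up to null sets.

The rotation, extended by the identity, is a limit of flows of smooth radial Hamiltonians with compact support. The bijection is a limit of area-preserving diffeomorphisms [16]. The associated unitary operators converge strongly, and therefore so do their inverses and products. The conjugated flows thus converge to $\Psi$. Each has a smooth Hamiltonian $G(\ell,\varphi)$ supported in the interior of $\mathcal Q$.

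**The kick.** Fix $C_0>\ell_+$. Let $\beta(A^\perp,C)$ be a smooth cutoff inside $O\times[C_0,C_0+1]$. Let $\beta_+$ be a smooth resonant function of $z_{\Omega_0}$ and $z_{2\Omega_0}$, compactly supported in $\{\chi=1\}$, and put $\beta_-(z)=\beta_+(\bar z)$. Choose the cutoffs equal to one on all but a small part of these sets. The Hamiltonian

$$
F=\lambda\,1_{\sigma=\sigma_0}\,\beta\,\big[\beta_+G(\ell,\varphi)+\beta_-G(\ell,-\varphi)\big]
$$

is smooth, resonant, even and compactly supported in its modes. Its flow conserves each cutoff, and it conserves $\chi$.

Let the cutoffs tend to indicators, and let the flow of $G$ tend to $\Psi$. In the limit, on the selected cylinders and for $C\in[C_0,C_0+1]$, the angle $\varphi$ advances at speed $\lambda$. Each completed turn applies $\Theta^\chi$. Indeed, the flow of $G(\ell,-\varphi)$ is that of $G$ with both time and $\varphi$ reversed.

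Finally, average over the reservoir. The angle $\varphi$ is uniform. Independently, the event $C\in[C_0,C_0+1]$ has probability proportional to $e^{(n\cdot\omega)\ell}$, that is, to $\rho(A)^{-1}$. During an exponential time of mean one, the angle reaches $2\pi$ with probability $(1+o(1))\lambda/2\pi$. It does so twice with probability at most $e^{-2\pi/\lambda}$. Letting $\lambda\to0$, with a kick rate proportional to $1/\lambda$, gives the shuffle. ∎

### C. Reduction to a finite chain

For each $\sigma$, partition the orthant, up to a null set, into finitely many open *cells*. Let $\Pi$ be the conditional expectation given $\sigma$, $\chi$ and the cell.

**Lemma 9.** *Let $L=V+\sum_jK_j$. The stationary finite chain with generator $\Pi L\Pi$ is a limit at finite resolution of the observable $(\sigma,\chi,\text{cell})$ in GGDs with one hidden spin and the given $B$ and $\mu$.*

*Proof.* Let $f=\Pi f$. For each $\sigma$ and $\chi$, the function $\rho\,(1-\Pi)Lf$ has zero integral over each cell. Approximate it in $L^1(dA)$ by a step function $u$ with the same property. Within a given cell, take $u$ to be supported on $m$ equal dyadic cubes and constant on each. The same cubes can serve for finitely many $f$.

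Let $K$ be the sum, over all cells, of the shuffles that exchange two of these cubes, each with $r=1/m$. Then $Kf=0$ and $Ku=-u/\rho$. Hence

$$
(L+\kappa K)(f+u/\kappa)=Lf-u/\rho+O(1/\kappa),
$$

which is close to $\Pi Lf$. Lemma 8 and (∗) show that $\Pi L$ is realizable on the range of $\Pi$. Lemma 2 completes the proof. ∎

## 5. Proof of Theorem 1

By Lemma 1, we may assume that $P$ comes from a finite environment model. Let $p(\sigma,y)$ be its steady state, and discard states of weight zero. Let $j(\sigma,\sigma';y)$ be the stationary flux of flips from $(\sigma,y)$ to $(\sigma',y)$. It is symmetric in $\sigma$ and $\sigma'$.

**Flips occur when the doors are high.** Call a door *high* if its modulus exceeds $B/4$. A move $\delta$ changes two coordinates of $\sigma$. Let $\mathcal D_\delta=\mathcal D_{-\delta}$ be the region where exactly those two doors are high. Distinct moves from a given $\sigma$ have disjoint regions. The probabilities of these regions tend to zero as $B\to\infty$.

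The phases $\vartheta$ do not affect the statistics of the energies, so we set them to zero. Write $z=B\delta/2+\zeta$ and $\upsilon=B\,\delta\cdot\operatorname{Re}\zeta$. The flux density of the move is

$$
\mu\,\pi(\sigma)\,e^{-B^2/2}\,\frac{\gamma(\zeta)}{e^{\upsilon}+e^{\Delta E-\upsilon}} .
$$

Under $\gamma$, the variable $\upsilon$ is Gaussian with variance $B^2$. Take $\mu=c_0Be^{B^2/2}$. The total flux $j_{\rm tot}(\sigma,\sigma')$ then converges to a positive multiple of $c_0$. Fix $c_0$ so that these limits exceed $\sum_yj(\sigma,\sigma';y)$ for every move.

The flux coming from $\max_k|\zeta_k|\ge B/4$, with the maximum taken over doors, is $O(Be^{-B^2/16})$. For all other flips, the register lies in $\mathcal D_\delta$ both before and after the flip.

**Cells.** The variable $e^{-|z_{\rm label}|^2}$ is uniform on $(0,1)$, and flips do not change it. For each $\sigma$, define cells indexed by $y$, together with one *idle* cell, by dividing $(0,1)$ into intervals as follows.

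- On $\mathcal D_\delta$, for a move to $\sigma'=\sigma+\delta$, give $y$ an interval of length $j(\sigma,\sigma';y)/j_{\rm tot}(\sigma,\sigma')$. Use the same intervals for the reverse move. Assign the remainder to the idle cell.
- Outside these regions, give $y$ an interval of length $p(y|\sigma)$.

As $B\to\infty$, the weight of cell $(\sigma,y)$ tends to $p(\sigma,y)$, and the idle weights tend to zero. The flip flux from $(\sigma,y)$ to $(\sigma',y)$ tends to $j(\sigma,\sigma';y)$. Every other flip flux out of $(\sigma,y)$ tends to zero.

**The environment.** At fixed $\sigma$, the fluxes of $L_{\rm env}$ have equal inflow and outflow at each $y$. They are therefore a positive sum of simple cycles.

For each cycle, choose small cubes in the corresponding cells. Place them where no door is high, and align them along the label axis. Add the shuffle that follows the cycle, with its rate tuned to the required flux. For $\chi=1$, these shuffles reproduce the environment fluxes exactly. For $\chi=-1$, they reproduce the reversed fluxes.

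Let $G_B$ be the finite chain of Lemma 9 for these cells and shuffles. Given $\chi=1$, its initial law and its rates out of non-idle states converge to those of the target. Its path law therefore converges in total variation on bounded intervals. Given $\chi=-1$, the same holds for the reversed target, because the flip fluxes are symmetric.

For fixed $B$, Lemma 9 approximates $G_B$ by GGDs. Their observed rates are bounded by the fixed $\mu$, so the observed paths converge jump by jump, jointly with the initial value of $\chi$. A diagonal sequence proves the first two assertions. The conditioning event is that $\chi=1$ initially.

Finally, $\mathcal G_1\subset\mathcal G_k$ for $k\ge1$. By Lemma 1, $\overline{\mathcal G}_k$ consists of reversible laws in $\overline{\mathcal E}$. Conversely, suppose that $P_n\in\mathcal E$ converge to a reversible $P$. Then $\frac12(P_n+P_n^{\rm rev})$ lies in $\overline{\mathcal G}_1$ and converges to $P$. ∎

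## 6. Proof of Theorem 2

Reversibility passes to limits, which gives necessity. For sufficiency, Theorem 1 reduces the task to approximating $P$ by environment models at finite resolution.

**Approximation by a function of a finite chain.** Sample the target at spacing $1/n$. Take as states the words of $n^2$ consecutive samples that have positive probability. At rate $n$, delete the first letter and append a new one, drawn from its conditional law given the current word. The law of the words is stationary for this chain, and the first letter has marginal $\pi$.

Until the $n^2$th update, the first letter has the law of the target read at time $\mathcal N(nt)/n$, where $\mathcal N$ is an independent Poisson process of unit rate. This time tends to $t$. Continuity in probability then gives convergence at finite resolution.

We may therefore assume that $P$ is the law of an output $\sigma(y)$ of a stationary finite chain. Let $G$ be its generator, $p(y)$ its steady state, and $j_e$ the flux of the transition $e=(y\to y')$.

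**Directed transitions from balanced flips.** Keep the states $(\sigma(y),y)$, with weights $(1-\epsilon)p(y)$, and allow no flips there. For each $e$, add environment states $(e,1),\dots,(e,m)$. Add also one common *hub*. Divide the weight $\epsilon$ equally among the added environment states. In each of them, let $\sigma$ have law $\pi$ and follow ordinary Glauber dynamics at rate $\kappa$.

For $e=(y\to y')$, send an environment flux $j_e$ along each of the paths

$$
y\to(e,1)\to\dots\to(e,m)\to\text{hub}\qquad\text{at }\sigma=\sigma(y),
$$

$$
\text{hub}\to(e,m)\to\dots\to(e,1)\to y'\qquad\text{at }\sigma=\sigma(y').
$$

Inflow equals outflow at every state. At the hub, this holds because the original chain enters and leaves each output value at equal rates. We have thus defined an environment model with marginal $\pi$.

Given $f$, set $F=f(y)$ on the original states, $F=(1-\frac{i}{m+1})f(y')$ on $(e,i)$, and $F=0$ at the hub. Multiply $L_{\rm env}F$ by the stationary weight and sum over $\sigma$. The result is:

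- $p(y)\,Gf(y)+O(1/m)$ at $y$;
- zero at $(e,i)$, where the two opposite fluxes cancel;
- $O(1/m)$ at the hub.

Glauber dynamics is irreducible. We can therefore add a correction $u/\kappa$ to $F$ that replaces $L_{\rm env}F$, on each added environment state, by its average over $\sigma$. The remaining error vanishes as $\kappa\to\infty$.

Extend the observable $y$ arbitrarily to the added states. The errors in Lemma 2 are then $O(\epsilon+1/m)$ for large $\kappa$, which proves the claim. ∎

## 7. Proof of Theorem 3

### A. The bound without hidden spins

Start a GGD with no hidden spin in state $\sigma$. Before the first jump, the memory integral in Eq. (1) vanishes. Attempt each move at the times of its Poisson clock, and attach an independent standard logistic variable $\ell_j$ to each attempt. The attempt of move $\delta_j$ at time $t_j$ fails exactly when

$$
W_j:=\ell_j+\delta_j\cdot\xi(t_j)\le a_j:=\Delta E_j+\tfrac12\delta_j^{\top}\Gamma(0)\delta_j .
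$$

Let $\mathcal K_i$ be the event that $|W_j|\le a_j$ for all attempts in $((i-1)t,it]$. By stationarity and the symmetry $W\to-W$, we have $\mathbb P(\mathcal K_i)\ge2R_\sigma(t)-1$.

Condition on the attempts and on the Gaussian scales of the $\ell_j$ [18]. The vector $W$ is then centered Gaussian, and each $\mathcal K_i$ is a symmetric convex set, possibly empty. By [17], the conditional probability of their intersection is at least the product of their conditional probabilities. Each factor depends only on the attempts and scales in its own interval, so the factors are independent. Taking expectations gives

$$
R_\sigma(nt)\ge\prod_{i=1}^n\mathbb P(\mathcal K_i)\ge(2R_\sigma(t)-1)^n .
$$

Both sides are continuous under convergence jump by jump, which proves Eq. (2).

For a counterexample, let $y$ rotate at unit speed on $\mathbb R/\mathbb Z$, starting from a uniform point. Let $\sigma$ follow Glauber dynamics at rate $\kappa$ while $y\in[0,1/10]$, and stay fixed otherwise. The observed law is reversible and belongs to $\mathcal E$, so it belongs to $\overline{\mathcal G}_1$. It has $R_\sigma(1/10)\ge4/5$, and Eq. (2) would require $R_\sigma(1)\ge(3/5)^{10}$. But $R_\sigma(1)\to0$ as $\kappa\to\infty$.

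### B. The bound on waiting times

First consider a finite environment model. Fix $\sigma$, and let $k(y)$ be the total rate of leaving it. By detailed balance, the law of $y$ at entry into $\sigma$ is proportional to $k(y)p(\sigma,y)$. Write $\langle\cdot\rangle$ for the average under this law.

For $\operatorname{Re}\lambda>0$, the function $u(y)=\mathbb E_ye^{-\lambda\tau_\sigma}$ solves

$$
(\lambda+k-L_{\rm env})u=k .
$$

Multiply by $p\bar u$, sum over $y$, and take real parts. The contribution of $\lambda-L_{\rm env}$ is nonnegative, because $L_{\rm env}$ preserves $p$. Hence

$$
\operatorname{Re}\langle u\rangle\ge\langle|u|^2\rangle\ge|\langle u\rangle|^2 .
$$

Letting $\lambda\to-i\omega$ gives Eq. (3).

In general, use the approximation of Lemma 1. The mean exit rate $\bar k$ converges, since the rates are uniformly bounded. The function $R_\sigma$ converges too. Stationarity gives $1-R_\sigma(t)=\bar k\,\mathbb E\min(\tau_\sigma,t)$, so the waiting-time laws converge and Eq. (3) passes to the limit.

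Finally, $(1-|\tau|/t)_+$ is an average of the functions $\cos\omega\tau$ against the nonnegative Fejér kernel. By Eq. (3), $\mathbb E\cos\omega\tau_\sigma$ is nonnegative, and it is positive near $\omega=0$. Thus $\mathbb E(1-\tau_\sigma/t)_+>0$, which gives $\mathbb P(\tau_\sigma<t)>0$. ∎
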